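# Minimax Rates for the Optimal Transport Barycenter: A Square-Root Law for Its Maps and a Dichotomy for Its Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the barycenter of $K$ distributions on a cube of dimension $p\ge3$, and the transport maps to it, can be estimated from $n$ samples of each. The densities are bounded above and below, and each is known up to a factor of Hölder smoothness $s\ge0$. For $s=0$, only the bounds are known. Each input can be estimated in Wasserstein distance at the rate $\epsilon_n=n^{-(s+1)/(2s+p)}$, up to logarithms. For $K\ge3$, we prove that the worst-case minimax *squared* error, for both the maps and the barycenter, is $\epsilon_n$ rather than $\epsilon_n^2$. This holds although every input satisfies the Poincaré inequality, and even if all inputs but one are known. For every $K\ge2$, we also determine which moments of the barycenter are easier to estimate than the barycenter itself. They are the integrals of affine functions plus multiples of $\|x\|^2$. Every other $C^2$ moment, including an off-diagonal covariance entry, has worst-case minimax error $\epsilon_n$ on some cube, up to logarithms.

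## 1 Introduction

Barycenters provide a common target to which several distributions can be aligned, as in image interpolation and fair regression. Given probability measures $\nu_1,\dots,\nu_K$ on $\mathbb R^p$ and positive weights $\lambda_i$ with sum one, their barycenter (Agueh & Carlier, 2011) is

$$\bar\nu=\operatorname*{argmin}_{\nu}\sum_{i=1}^K\lambda_iW_2^2(\nu_i,\nu).$$

The alignment is performed by the optimal transport maps $T_i$ from $\nu_i$ to $\bar\nu$.

Anonymous (2026) proved an oracle inequality for estimating these maps. Its stochastic term is fast under a Poincaré inequality, and its other term measures approximation by a class of Lipschitz maps. Lower bounds were left open. Since the approximation term concerns the unknown solution, a basic question also remains: what accuracy follows from assumptions on the inputs alone?

Two answers seem plausible. The first is that, for well-behaved inputs, the barycenter and its maps are as easy to estimate as the inputs. The second is that a single smooth summary of the barycenter, such as its covariance, is much easier still. We show that both fail, and we determine the correct exponents.

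**Our contributions**

- We prove a square-root law (Thm. 1). For $K\ge3$ and every $s\ge0$, the worst-case minimax squared error is $\epsilon_n$, up to logarithms. For $s=0$, accuracy $\epsilon$ in $W_2$ requires about $\epsilon^{-2p}$ samples for the barycenter, against $\epsilon^{-p}$ for an input.
- We classify all $C^2$ moments of the barycenter, for every $K\ge2$ (Thm. 2). Outside an explicit space of dimension $p+2$, no bias correction improves the worst-case exponent of the plug-in estimator.
- We give one construction behind both lower bounds (Prop. 1). A statistically invisible perturbation of one input acts on the optimal coupling like a macroscopic force.

## 2 Related Work

**Estimation under regularity of the maps** Rates for two measures were established by Hütter & Rigollet (2021), Manole et al. (2024), and Divol et al. (2025). For barycenters of Sobolev densities, Li et al. (2026) obtain squared error $\epsilon_n^2$ when all Brenier potentials from the barycenter are strongly convex, and $\epsilon_n$ when one of them is. Without such a hypothesis, their bound is $\epsilon_n^{1/3}$. The rate $\epsilon_n$ for estimating a smooth density in Wasserstein distance is due to Niles-Weed & Berthet (2022).

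**Stability without regularity** Carlier et al. (2024) proved Hölder stability of barycenters, which gives squared error $n^{-1/(3p)}$ for $p>4$. The sharp stability exponent $1/4$ with respect to $W_1$ was obtained for maps by Mérigot (2026), for plans by Ford (2026), and for multi-marginal maps by Han & Zhu (2026). For empirical measures, that exponent corresponds to squared error $n^{-1/(2p)}$. Our upper bound uses the tools of this literature: Lem. 2(a) and (b) are versions of Ford's Theorem 2.2 and Lemma 2.4, which build on Carlier et al. (2025). Our main contribution is the lower bounds.

**Geometry and lower bounds** Santambrogio & Wang (2016) showed that barycenters need not preserve convexity of supports. Lim (2023) found three conjugate potentials whose contact set has a hexagonal hole. Lem. 4 uses related three-direction geometry to produce an isolated component. It passes to smooth densities by compactness, as in Loeper (2009). Moment-matching priors go back to Lepski et al. (1999), and Niles-Weed & Rigollet (2022) applied them to transport costs.

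## 3 Problem Formulation and Preliminaries

**Notation** We write $W_q$ for the $q$-Wasserstein distance. For a tuple $y=(y_1,\dots,y_K)$, let $\bar y=\sum_i\lambda_iy_i$. Positive constants $c,C$ never depend on the sample sizes. The usual Hölder norm is $\|\cdot\|_{C^s}$. For $s=0$ it means the supremum norm, with no continuity required.

**Problem formulation** Let $\Omega=[0,1]^p$ with $p\ge3$. Models on other cubes, of any size and orientation, are defined by a similarity. The learner observes $n_i$ independent samples from $\nu_i$, and the inputs are labeled so that $n=n_1=\min_in_i$. For $q\in[1,\infty)$, the loss of estimated maps is

$$\mathcal L_q(\hat T,T)=\sum_{i=1}^K\lambda_i\int\|\hat T_i-T_i\|^q\,d\nu_i .$$

The loss used by Anonymous (2026) is $\mathcal L_2$.

**Characterization of the barycenter** A coupling $Y=(Y_1,\dots,Y_K)$ of the inputs is *optimal* if it minimizes

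$$\mathbb E\sum_i\frac{\lambda_i}2\|Y_i-\bar Y\|^2=\mathbb E\sum_{i<j}\frac{\lambda_i\lambda_j}2\|Y_i-Y_j\|^2. \tag{1}$$

For absolutely continuous inputs, the barycenter is unique and is the law of $\bar Y$ (Gangbo & Święch, 1998; Agueh & Carlier, 2011). We use duality in the following form.

**Lemma 1.** *For measures on a cube $Q\subset\mathbb R^d$, there are convex potentials $\psi_i:\mathbb R^d\to\mathbb R$, with subgradients in $Q$, such that*

$$\sum_i\lambda_i\psi_i(y_i)\ge\langle x,\bar y\rangle-\tfrac12\|x\|^2\qquad(x\in Q,\ y_i\in\mathbb R^d), \tag{2}$$

*and the gap $\Delta(y)=\sum_i\lambda_i\psi_i(y_i)-\frac12\|\bar y\|^2$ vanishes on the support of every optimal coupling.*

Taking $x=\bar y$ shows that $\Delta\ge0$ on $Q^K$. It also shows that $\bar y\in\partial\psi_i(y_i)$ on the *contact set* $\Gamma=\{y\in Q^K:\Delta(y)=0\}$. Hence $T_i=\nabla\psi_i$ for absolutely continuous inputs. For any coupling of any measures on $Q$, the cost (1) differs from $\mathbb E\Delta(Y)$ by a quantity that depends only on the marginals.

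## 4 Main Results

We first specify the model.

**Definition 1.** *For $M>1$, let $\mathcal Q_M$ be the set of probability measures on $\Omega$ with density in $[1/M,M]$. Given known references $\omega=(\omega_1,\dots,\omega_K)\in\mathcal Q_M^K$ and $s\ge0$, let*

$$\mathcal M_s(\omega)=\{\nu\in\mathcal Q_M^K:\ \nu_i=f_i\omega_i,\ \|f_i\|_{C^s}\le M^2\text{ for all }i\}.$$

For $s=0$ the references play no role, since $\mathcal M_0(\omega)=\mathcal Q_M^K$. For $s>0$ the model describes smooth reweightings of known populations. Uniform references give the usual Hölder classes. Put

$$\epsilon_n=n^{-\frac{s+1}{2s+p}},\qquad \tilde\epsilon_n=\Big(\frac{\ln n}{n}\Big)^{\frac{s+1}{2s+p}}.$$

**Theorem 1 (Square-root law).** *Let $p\ge3$, $s\ge0$, and $q\in[1,\infty)$.*

*(a) For every $K\ge2$, $M>1$, and $\omega\in\mathcal Q_M^K$, there are estimators $\hat T$ and $\hat\rho$ such that*

$$\sup_{\nu\in\mathcal M_s(\omega)}\mathbb E\big[\mathcal L_q(\hat T,T)+W_q^q(\hat\rho,\bar\nu)\big]\le C\tilde\epsilon_n,$$

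*where $C$ does not depend on $\omega$.*

*(b) Let $K\ge3$. There are $M_0$ and $\omega\in\mathcal Q_{M_0}^K$, depending only on $p$ and the weights, such that for $M\ge M_0$ and all large $n$,*

$$\inf_{\hat T}\sup_{\nu\in\mathcal M_s(\omega)}\mathbb E\,\mathcal L_q(\hat T,T)\ge\frac{c\,\epsilon_n}{\ln^Cn},\qquad \inf_{\hat\rho}\sup_{\nu\in\mathcal M_s(\omega)}\mathbb E\,W_q^q(\hat\rho,\bar\nu)\ge\frac{c\,\epsilon_n}{\ln^Cn}.$$

For a test function $\varphi$ and a given cube, define

$$\mathcal R_n(\varphi)=\sup_{\omega\in\mathcal Q_M^K}\ \inf_{\hat m}\ \sup_{\nu\in\mathcal M_s(\omega)}\mathbb E\Big|\hat m-\int\varphi\,d\bar\nu\Big|.$$

**Theorem 2 (Dichotomy for moments).** *Let $p\ge3$, $s\ge0$, $K\ge2$, $M>1$, and $\varphi\in C^2(\mathbb R^p)$.*

*(a) If $\varphi$ is an affine function plus a multiple of $\|x\|^2$, then $\mathcal R_n(\varphi)\le C(n^{-1/2}+\tilde\epsilon_n^{\,2})$ on every cube.*

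*(b) Otherwise, there is a cube on which, for all large $n$,*

$$c\,\epsilon_n/\ln^Cn\le\mathcal R_n(\varphi)\le C\tilde\epsilon_n .$$

*For $\varphi(x)=x_1x_p$, one can take $[0,1]^p$.*

Both lower bounds hold even when $\nu_i=\omega_i$ for every $i\ge2$. The theorems have the following consequences.

1. Every measure in $\mathcal Q_M$ satisfies the Poincaré inequality with constant $M^2/\pi^2$. It therefore satisfies the inequality of every order $\alpha\in[0,1]$ in Anonymous (2026). Nevertheless, for $K\ge3$ and large $M$, the minimax squared error over $\mathcal Q_M^K$ is $n^{-1/p}$, up to logarithms.
2. Three inputs are necessary in Thm. 1(b) when $q=2$. For $K=2$, the maps are uniformly $\gamma$-Hölder on $\Omega$ for some $\gamma=\gamma(p,M)>0$ (Caffarelli, 1992). Interpolating this with Thm. 3 below gives squared error $O(\tilde\epsilon_n^{\,1+\gamma/(\gamma+p)})$.
3. Take two inputs whose densities are within one percent of uniform. Up to logarithms, the trace of the covariance of their barycenter can be estimated with error $n^{-2/p}+n^{-1/2}$. An off-diagonal entry has minimax error $n^{-1/p}$.

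**Remark 1.** *For $s>0$, the lower bounds use non-uniform references. They show that the upper bounds are optimal as guarantees over all references. They do not determine the rate for uniform references with $s>0$.*

## 5 Estimator and Analysis

We estimate each input in $W_\infty$ and return the barycenter and the maps of the estimates.

**Overview of the analysis** The upper bounds follow from Lipschitz stability in $L^1$ (Section 5.1). For the lower bounds, the references oscillate in one direction with a tiny period $\ell$. We displace the mass of $\nu_1$ locally by either an integer or a fractional number of periods. The samples cannot distinguish these cases. In the fractional case, however, the mismatch of the oscillations produces a force of the same sign in every cell, and this force drives a macroscopic circulation (Section 5.2). The circulation changes moments of the barycenter. With three inputs, it can also move mass between separated components of the barycenter (Section 5.3).

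### 5.1 Stability and the Upper Bound

Let $O_i^r(y)$ be the diameter of the union of $\partial\psi_i(y')$ over $\|y'-y\|\le r$.

**Lemma 2.** *In the setting of Lem. 1, the following hold for every $r>0$.*

*(a) $\int_QO_i^r(y)\,dy\le Cr$, where $C$ depends only on $Q$.*

*(b) If $y\in Q^K$ and $\psi_i$ is differentiable at $y_i$, then $\|\bar y-\nabla\psi_i(y_i)\|\le\Delta(y)/(\lambda_ir)+O_i^r(y_i)$.*

*(c) If $y\in\Gamma$ and $\max_i\|y_i'-y_i\|\le r$, then $\Delta(y')\le r\sum_i\lambda_iO_i^r(y_i)$.*

*(d) If $y,y'\in\Gamma$, then $\|y_i-y_i'\|\le\|\bar y-\bar y'\|/\lambda_i$.*

Optimizing $r$ in (a) and (b) shows that, for any random $Y\in Q^K$ whose $i$th marginal has bounded density,

$$\mathbb E\|\bar Y-\nabla\psi_i(Y_i)\|\le C\sqrt{\mathbb E\Delta(Y)}. \tag{3}$$

**Theorem 3 (Stability).** *Let $\nu,\nu'\in\mathcal Q_M^K$ satisfy $\max_iW_\infty(\nu_i,\nu_i')\le\delta$. Then their maps and barycenters satisfy*

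$$\mathcal L_1(T',T)+W_1(\bar\nu',\bar\nu)\le C\delta .$$

*Moreover, $\mathbb E\Delta(Y')\le C\delta^2$, where $\Delta$ is the gap for $\nu$ and $Y'$ is optimal for $\nu'$.*

**Lemma 3.** *There is an estimator $\hat\nu\in\mathcal M_s(\omega)$ such that $\max_iW_\infty(\hat\nu_i,\nu_i)\le C\tilde\epsilon_n$ with probability at least $1-1/n$, uniformly over $\omega$ and $\nu\in\mathcal M_s(\omega)$.*

These results and the upper bounds are proved in Appendices A and B.

### 5.2 A Hidden Force

Identical inputs can be merged by adding their weights, so it suffices to treat $K\in\{2,3\}$. Write points of $\Omega$ as $(y,z)\in Q\times[0,1]$, where $Q=[0,1]^{p-1}$. We call $y$ horizontal and $z$ vertical.

A *base* consists of measures $\mu_1,\dots,\mu_K$ on $Q$ with densities bounded above and below, potentials for them as in Lem. 1, and a Lipschitz function $a:Q\to[0,1]$. Put $\chi=a^2$. In all lower-bound arguments, $\Delta$, $\Gamma$, and $T_i$ refer to the base, and $\bar\mu$ is its barycenter. By Lem. 2(d), $\Gamma$ is parametrized over $\Sigma=\{\bar y:y\in\Gamma\}$ by Lipschitz maps $y_i=U_i(\bar y)$. The maps $U_i$ and $T_i$ are inverse to each other almost everywhere.

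**Scales** Let $k=\lceil\ln n\rceil$, and let $\Lambda$ be the least power of four with $\Lambda\ge k^5$. With $\lfloor\cdot\rfloor_2$ denoting rounding down to a power of two, set

$$H=\lfloor n^{-1/(2s+p)}\rfloor_2,\qquad h=H/\Lambda^2,\qquad b=h/\Lambda,\qquad \ell=\lfloor b^{s+1}/\Lambda\rfloor_2 .$$

Let $I=[z_0,z_0+|I|]\subset[0,1]$, where $|I|$ is a power of two and $|I|\ge ck^{-2}$. Let $\theta$ be the continuous function that is $0$ below $I$, $1$ above $I$, and affine on $I$. Define

$$\tau=\frac{\sqrt3}{32\pi}\,\ell\,|I|,\qquad\text{so that}\qquad \tau\ge c\,\epsilon_n/\ln^Cn .$$

**References** For $x\in\Sigma$, define an increasing map $\Psi_x$ by

$$\Psi_x^{-1}(v)=v+\frac{a(x)\ell}{4\pi}\sin\frac{2\pi(v-z_0)}{\ell}.$$

Its derivative $R_x=\Psi_x'$ is $\ell$-periodic, has mean one, and takes values in $[2/3,2]$. Let $g_x$ be probability densities on $[0,1]$ that are measurable in $x$, uniformly bounded above and below, and proportional to $R_x$ on $I$. Let $\omega_i$ be the law of $(U_i(X),Z)$, where $X\sim\bar\mu$ and $Z$ has conditional density $g_X$.

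**Perturbations** Divide $Q\times I$ into cells $\mathsf c=Q_{\mathsf c}\times[z_{\mathsf c},z_{\mathsf c}+h]$, where $Q_{\mathsf c}$ is a cube of side $H$. Let $\zeta_{\mathsf c}$ be a smooth cutoff supported in $Q_{\mathsf c}$, varying at scale $H/\Lambda$, and equal to one outside a boundary layer of that width. Let $\beta$ be the convolution of the uniform density on $[0,\ell]$ with a fixed smooth bump density rescaled to $[0,b/2]$. With $w=(h-b)/3$, which is a multiple of $b$, set

$$\sigma(z)=\beta(z)-3\beta(z-w)+3\beta(z-2w)-\beta(z-3w),\qquad e_{\mathsf c}(y,z)=\ell\,\zeta_{\mathsf c}(y)\,\sigma(z-z_{\mathsf c}).$$

For coefficients $\xi_{\mathsf c}\in[0,k+1]$, define

$$\nu_1^\xi=\Big(1+\sum_{\mathsf c}\xi_{\mathsf c}e_{\mathsf c}\Big)\omega_1,\qquad \nu_j^\xi=\omega_j\quad(j\ge2).$$

The vector $\xi$ has *type* $\iota\in\{0,1\}$ if all its entries lie in $\mathbb Z+2\iota/3$.

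Appendix C shows that the perturbation preserves the mass of every vertical line. Let $S_x$ be the increasing map that sends the conditional law of $\nu_1^\xi$ above $U_1(x)$ to $g_x$. The *column coupling* has horizontal coordinates $U_i(X)$ with $X\sim\bar\mu$, and vertical coordinates $Z_j=S_X(Z_1)$ for $j\ge2$. For an arbitrary coupling $(Y_i,Z_i)_{i\le K}$ of $\nu^\xi$, put $X_i=T_i(Y_i)$ and

$$G=\mathbb E\Big[\Delta(Y)+\sum_{j\ge2}\big(Z_j-S_{X_1}(Z_1)\big)^2\Big],$$

$$F_j=\mathbb E\big[(\chi(X_j)-\chi(X_1))\,\theta(Z_j)\big],\qquad F=\sum_{j\ge2}\lambda_1\lambda_jF_j .$$

**Definition 2.** *The construction admits a circulation with constant $C_0$ if the following holds for all large $n$, all $\xi$, and all $\delta\in(0,\tau]$. One can reweight the column coupling by a factor in $[0,2]$, and then move each of its points by at most $C_0\delta$, possibly at random, to obtain a coupling of $\nu^\xi$ with $F_j\le-\delta/2$ for all $j\ge2$.*

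**Proposition 1.** *The following hold as $n\to\infty$, uniformly in $\xi$.*

*(a) $\|\sum_{\mathsf c}\xi_{\mathsf c}e_{\mathsf c}\|_{C^s}\to0$. There are priors on the vectors of type $0$ and of type $1$ under which the laws of $n$ samples from $\nu_1^\xi$ have total variation distance $o(1)$.*

*(b) For type $0$, the optimal coupling has $G=o(\tau^2)$.*

*(c) If the construction admits a circulation, then for type $1$ the optimal coupling has $G\le C\tau^2$ and $F\le-c\tau$. These constants depend only on the base, the weights, and $C_0$.*

The proof is in Appendix C. Appendix D derives Thm. 2(b) from it.

### 5.3 An Isolated Component

Moving mass $\tau$ across a fixed distance changes $W_q^q$ by order $\tau$ for every $q$. To prove Thm. 1(b), we therefore choose a base whose barycenter has an isolated component.

**Lemma 4.** *For $K=3$ and any weights, there are a base, a Borel set $B\subset\Sigma$, and convex sets $N_i\subset D_i\subset Q$ with nonempty interior, with the following properties. Write $A=\{x\in\Sigma:a(x)=1\}$ and $P_j=\{x\in\Sigma\setminus A:U_j(x)\in N_j\}$.*

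*(a) $A$ and $B$ are disjoint, both have positive $\bar\mu$-measure, and $U_i(A\cup B)\subset D_i$ for all $i$.*

*(b) $\Delta(y)\ge c$ whenever $0<a(\bar y)<1$. The same holds whenever $a(\bar y)>0$ and $y_j\notin N_j$ for some $j$.*

*(c) $U_i(P_j)\cap D_i=\emptyset$ for $i\ne j$.*

Appendix E proves the lemma. Appendix F shows that the hidden force removes mass of order $\tau$ from the component above $A$.

## 6 Conclusion

We determined the minimax exponent for barycenters of three or more measures, and for the maps to them, under assumptions on the inputs alone. We also showed that the mean and the total variance account for all smooth moments with a better worst-case exponent. Three questions remain open: the logarithmic factors, the exact squared-error rate for two inputs, and the rates for uniform references with $s>0$.

## A Potentials and Stability

*Proof of Lem. 1.* Multi-marginal duality (Kellerer, 1984; Gangbo & Święch, 1998) provides continuous functions $u_i$ on $Q$ with $\sum_i\lambda_iu_i(y_i)\ge\frac12\|\bar y\|^2$. Equality holds on the support of every optimal coupling. Set

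$$\phi_i(x)=\max_{y\in Q}\{\langle x,y\rangle-u_i(y)\},\qquad \psi_i(y)=\max_{x\in Q}\{\langle x,y\rangle-\phi_i(x)\}.$$

Then $\sum_i\lambda_i\phi_i\le\frac12\|\cdot\|^2$, which gives (2). Since $\psi_i\le u_i$ on $Q$, the equality on optimal supports is preserved. □

*Proof of Lem. 2.* (a) At a differentiability point $y$, the function

$$D(v)=\psi_i(y+v)-\psi_i(y)-\langle\nabla\psi_i(y),v\rangle$$

is convex and nonnegative. Hence $O_i^r(y)\le2r^{-1}\max_{\|v\|\le2r}D(v)$. With $t=2r\sqrt d$, the ball of radius $2r$ lies in the convex hull of the points $\pm t\mathbf e_j$, where $\mathbf e_j$ are the coordinate vectors. The maximum is therefore at most

$$\sum_{j=1}^d\big[\psi_i(y+t\mathbf e_j)+\psi_i(y-t\mathbf e_j)-2\psi_i(y)\big].$$

The integral of the $j$th term along a line parallel to $\mathbf e_j$ is $t^2$ times the total increase of $\partial_j\psi_i$ on that line. This increase is bounded, so Fubini's theorem gives (a).

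(b) Apply (2) with $x=\bar y$ and with $y_i$ replaced by $y_i+v$, where $\|v\|=r$. This gives

$$\langle\bar y,v\rangle\le\Delta(y)/\lambda_i+\psi_i(y_i+v)-\psi_i(y_i)\le\Delta(y)/\lambda_i+\langle\nabla\psi_i(y_i),v\rangle+rO_i^r(y_i).$$

Maximizing over $v$ proves (b).

(c) Since $\bar y\in\partial\psi_i(y_i)$, we have $\psi_i(y_i')-\psi_i(y_i)\le\langle\bar y,y_i'-y_i\rangle+rO_i^r(y_i)$. Sum with weights $\lambda_i$ and use the convexity of $\frac12\|\cdot\|^2$.

(d) Let $v=\lambda_i(y_i-y_i')$, and exchange the $i$th entries of $y$ and $y'$. Both new gaps are nonnegative, so

$$\|\bar y-v\|^2+\|\bar y'+v\|^2\le\|\bar y\|^2+\|\bar y'\|^2.$$

Thus $\|v\|^2\le\langle v,\bar y-\bar y'\rangle$, and (d) follows. □

*Proof of Thm. 3.* Glue an optimal coupling of $\nu$ to the $W_\infty$ couplings. By Lem. 2(a,c), this gives a coupling of $\nu'$ with expected gap at most $C\delta^2$. Since $Y'$ minimizes the expected gap, $\mathbb E\Delta(Y')\le C\delta^2$.

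We have $\bar Y'=T_i'(Y_i')$, so (3) gives $\int\|T_i'-T_i\|\,d\nu_i'\le C\delta$. The bound on $\mathcal L_1$ follows from $\nu_i\le M^2\nu_i'$. Finally,

$$W_1(\bar\nu',\bar\nu)\le\int\|T_1'-T_1\|\,d\nu_1'+\int O_1^\delta\,d\nu_1\le C\delta.\qquad\square$$

## B Proofs of the Upper Bounds

We use Theorem 1.2 of García Trillos & Slepčev (2015). Let $D$ be a bounded connected open set with Lipschitz boundary. If two densities $f,f'$ on $D$ have equal mass and take values in $[1/L,L]$, then

$$W_\infty(f,f')\le C(D,L)\,\|f-f'\|_\infty. \tag{4}$$

By scaling, the constant for a cube is proportional to its side length.

*Proof of Lem. 3.* Fix $i$ and omit it from the notation. In this proof, let $h=\lfloor(\ln n/n)^{1/(2s+p)}\rfloor_2$. For every dyadic cube $E$ of side $r\in[h,1]$ with corner $y_E$, consider the functions $g=\mathbb 1_E\cdot((y-y_E)/r)^\alpha$ for multi-indices $|\alpha|\le s$.

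There are $O(n)$ such functions. Each is bounded by one and has variance at most $Mr^p$, and $nr^p\ge c\ln n$. By Bernstein's inequality, with probability at least $1-1/(Kn)$, the empirical measure $\nu_n$ of $n$ samples satisfies

$$\Big|\int g\,d(\nu_n-\nu)\Big|\le C\sqrt{r^p\ln n/n}\qquad\text{for all these }g.$$

Fix a countable $L^1$-dense subset of the model. Let $\hat\nu=\hat f\omega$ be its first element that satisfies the same inequalities with constant $2C$. If there is none, set $\hat\nu=\omega$. On the event above such an element exists, and we work on that event.

On a cube $E$ of side $h$, write $\hat f-f=P+O(h^s)$ with $P$ a polynomial of degree at most $s$. Equivalence of norms on polynomials gives

$$ch^p\|P\|_{L^\infty(E)}^2\le\int_EP^2\,d\omega\le C\|P\|_{L^\infty(E)}\big(\sqrt{h^p\ln n/n}+h^{s+p}\big).$$

Hence $\|\hat f-f\|_\infty\le Ch^s$.

Let $\nu^{[r]}$ be obtained by rescaling $\nu$ on each dyadic cube of side $r$ so that the cube has its $\hat\nu$-mass. These measures have densities in $[M^{-3},M^3]$, and $\nu^{[1]}=\nu$. On a cube of side $2r$, the measures $\nu^{[2r]}$ and $\nu^{[r]}$ have equal mass, and their densities differ by at most $C\sqrt{\ln n/(nr^p)}$. On a cube of side $h$, the measures $\nu^{[h]}$ and $\hat\nu$ have equal mass, and their densities differ by at most $Ch^s$. Applying (4) and using $p\ge3$,

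$$W_\infty(\hat\nu,\nu)\le Ch^{s+1}+C\sum_{r\ge h\text{ dyadic}}r\sqrt{\frac{\ln n}{nr^p}}\le Ch^{s+1}.\qquad\square$$

*Proof of Thm. 1(a).* Use the maps and the barycenter of $\hat\nu$. Since $\Omega$ is bounded, $\mathcal L_q\le C\mathcal L_1$ and $W_q^q\le CW_1$. Apply Lem. 3 and Thm. 3. The exceptional event contributes $O(1/n)$. □

The case $q=1$ also gives the upper bound in Thm. 2(b).

*Proof of Thm. 2(a).* The mean of $\bar\nu$ is the weighted mean of the inputs, so it suffices to treat $\varphi=\frac12\|\cdot\|^2$. Compute $\hat\nu$ from half of the data, and let $\hat\psi_i$ and $\hat\Delta$ be its potentials and gap. If $Y$ is optimal for $\nu$, then

$$\int\varphi\,d\bar\nu=\sum_i\lambda_i\int\hat\psi_i\,d\nu_i-\mathbb E_Y\hat\Delta(Y).$$

The last term is always bounded. On the event of Lem. 3 it is $O(\tilde\epsilon_n^{\,2})$, by Thm. 3. The potentials are uniformly Lipschitz, so sample means over the other half of the data estimate the first term with error $O(n^{-1/2})$. □

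## C Analysis of the Hidden Force

*Proof of Prop. 1.*

**Step 1: the priors.** Because $\beta$ is a convolution with the uniform density on one period, $\int\beta(z-z')R_x(z)\,dz=1$ for every $z'$. Hence $e_{\mathsf c}$ has integral zero against $g_x$ on every vertical line.

The functions $e_{\mathsf c}$ are supported in different cells, and their derivatives of order $j$ are $O(\ell b^{-1-j})$. Therefore

$$\Big\|\sum_{\mathsf c}\xi_{\mathsf c}e_{\mathsf c}\Big\|_{C^s}\le Ck/\Lambda\to0,\qquad \alpha_n:=(k+1)\max_{\mathsf c}\|e_{\mathsf c}\|_\infty\le Ckb^s/\Lambda .$$

Since $\omega_1(\mathsf c)\le CH^p$, we have $n\,\omega_1(\mathsf c)\,\alpha_n^2\le1$ for large $n$.

Take the first $k+2$ terms of the sequence $0,\frac23,1,\frac53,2,\dots$. The divided difference on these nodes has coefficients of alternating sign and annihilates all polynomials of degree at most $k$. Normalizing its positive and negative parts gives probability measures $\pi_0$ on $\mathbb Z$ and $\pi_1$ on $\mathbb Z+\frac23$ with the same first $k$ moments. Under the prior of type $\iota$, the $\xi_{\mathsf c}$ are independent with law $\pi_\iota$.

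Condition on the assignment of samples to cells, whose law does not depend on $\xi$. In a cell with $N$ samples $V_1,\dots,V_N$, the likelihood ratio relative to $\omega_1(\cdot\mid\mathsf c)$ is $\prod_j(1+\xi_{\mathsf c}e_{\mathsf c}(V_j))$. Its expansion consists of orthogonal terms indexed by subsets of the samples. The terms of degree at most $k$ agree under the two priors. The total variation distance in this cell is thus at most

$$\Big(\sum_{m>k}\binom Nm\alpha_n^{2m}\Big)^{1/2}.$$

Since $\mathbb E\binom Nm\le(n\omega_1(\mathsf c))^m/m!$, its expectation is at most $(2/(k+1)!)^{1/2}$. This decays faster than every power of $n$, while the number of cells is polynomial in $n$. This proves (a).

**Step 2: the column maps.** The map $S_x$ is the identity outside $I$. On $I$, it equals $\Psi_x^{-1}\circ(\Psi_x+W_x)$, where in each cell above $U_1(x)$,

$$W_x(z)=\ell\,\xi_{\mathsf c}\,\zeta_{\mathsf c}(U_1(x))\int_{z_{\mathsf c}}^z\sigma(t-z_{\mathsf c})R_x(t)\,dt .$$

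Since $w$ is a multiple of $\ell$, this integral is a third difference, with step $w$, of a function that rises from $0$ to $1$ on $[z_{\mathsf c},z_{\mathsf c}+b]$. Consequently, $W_x$ vanishes at both ends of the cell and has integral zero over it. Outside four intervals of length $b$, it equals $\ell\xi_{\mathsf c}\zeta_{\mathsf c}$ or $-2\ell\xi_{\mathsf c}\zeta_{\mathsf c}$.

The functions $R_x$ and $\Psi_x^{\pm1}/\ell$ are Lipschitz in $x$ in the supremum norm, uniformly in $n$. Also $\|\nabla\zeta_{\mathsf c}\|\le C/(\Lambda h)$. Hence, for large $n$,

$$\tfrac14\le S_x'\le4,\qquad \|S_x-\mathrm{id}\|_\infty\le Ck\ell,\qquad \|S_x^{\pm1}-S_{x'}^{\pm1}\|_\infty\le\frac{Ck\ell}{\Lambda h}\|x-x'\|. \tag{5}$$

Put $v=(\Psi_x(z)-z_0)/\ell$. Then $dz=\ell\,(1+\frac{a(x)}2\cos2\pi v)\,dv$, and

$$S_x(z)-z=W_x(z)+\frac{a(x)\ell}{4\pi}\Big[\sin2\pi\Big(v+\frac{W_x(z)}\ell\Big)-\sin2\pi v\Big].$$

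Over a period on which $W_x$ is constant, the last term has average $\frac{\chi(x)\ell}{16\pi}\sin(2\pi W_x/\ell)$. If $\xi$ has type $\iota$, then both $\xi_{\mathsf c}$ and $-2\xi_{\mathsf c}$ are congruent to $2\iota/3$ modulo one. Therefore

$$\frac1h\int_{z_{\mathsf c}}^{z_{\mathsf c}+h}(S_x(z)-z)\,dz=-\frac{\iota\tau\chi(x)}{|I|}+O(\ell/\Lambda), \tag{6}$$

provided that $U_1(x)$ lies outside the boundary layers of the cutoffs. The remaining points $x$ have $\bar\mu$-measure $O(1/\Lambda)$, and for them (6) holds with error $O(\ell)$.

**Step 3: expansion of the cost.** Define

$$u_x(z)=\int_0^z(t-S_x(t))\,dt,\qquad v_x(z)=\int_0^z(t-S_x^{-1}(t))\,dt .$$

By Young's inequality and (5), the function

$$\Theta_x(z,z')=\tfrac12(z-z')^2-u_x(z)-v_x(z')$$

lies between two positive absolute multiples of $(z'-S_x(z))^2$.

Since $S_x$ fixes the cell endpoints, the increment of $v_x$ over a cell is the integral of $S_x-\mathrm{id}$ over that cell. Write

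$$v_x=-\iota\tau\chi(x)\theta+d_x+r_x,$$

where the first two terms form the piecewise linear interpolant of $v_x$ at the cell endpoints, extended by constants outside $I$. By (6) and (5),

$$\Big(\int\operatorname{Lip}(d_x)^2\,d\bar\mu(x)\Big)^{1/2}\le\frac{C\ell}{\sqrt\Lambda},\qquad \|r_x-r_{x'}\|_\infty\le\frac{Ck\ell}{\Lambda}\|x-x'\|. \tag{7}$$

Both coefficients are $o(\tau)$, because $\ell\le Ck^2\tau$ and $\Lambda\ge k^5$.

Take any coupling of $\nu^\xi$. Its horizontal marginals are the $\mu_i$, so (3) gives

$$\mathbb E\|\bar Y-X_i\|+\mathbb E\|X_j-X_1\|+|F|\le C\sqrt G. \tag{8}$$

For $j\ge2$, decompose

$$\begin{aligned}v_{X_1}(Z_j)={}&\big[r_{X_j}(Z_j)-\iota\tau\chi(X_j)\theta(Z_j)\big]+d_{X_1}(S_{X_1}(Z_1))\\&+\iota\tau\big(\chi(X_j)-\chi(X_1)\big)\theta(Z_j)\\&+\big[r_{X_1}(Z_j)-r_{X_j}(Z_j)\big]+\big[d_{X_1}(Z_j)-d_{X_1}(S_{X_1}(Z_1))\big].\end{aligned}$$

Each term on the first line depends on a single marginal, as does $u_{X_1}(Z_1)$. By (7), (8), and the Cauchy–Schwarz inequality, the last line has expectation $o(\tau)\sqrt G$. The cost (1) of the coupling therefore equals

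$$\text{const}+G'+\iota\tau F+o(\tau)\sqrt G, \tag{9}$$

where the constant does not depend on the coupling and

$$G'=\mathbb E\Big[\Delta(Y)+\sum_{j\ge2}\lambda_1\lambda_j\Theta_{X_1}(Z_1,Z_j)+\sum_{2\le i<j}\frac{\lambda_i\lambda_j}2(Z_i-Z_j)^2\Big].$$

We have $cG\le G'\le CG$.

**Step 4: comparison.** The column coupling has $G=F=0$. Comparing it with the optimal coupling in (9) gives $cG\le(C\iota\tau+o(\tau))\sqrt G$. This proves (b) and the first bound in (c).

Now take the coupling provided by Def. 2, and let $X$ be the horizontal barycenter point before the move. Lem. 2(a,c) gives $\mathbb E\Delta\le C\delta^2$ and $\mathbb E\|X_1-X\|\le C\delta$. Using all three bounds in (5),

$$G\le C\delta^2+C\,\mathbb E\|S_{X_1}-S_X\|_\infty^2\le C\delta^2+\frac{Ck^2\ell^2\delta}{\Lambda h}=C\delta^2+o(\tau^2),$$

where the last step uses $\ell\le h/\Lambda^2$ and $\delta\le\tau$.

For type $1$, the nonconstant part of (9) for this coupling is thus at most $C\delta^2-c\tau\delta+o(\tau^2)$. If $\delta$ is a small fixed multiple of $\tau$, this is at most $-c\tau^2$. The optimal coupling does at least as well, and it satisfies $0\le G'\le C\tau^2$. Hence it has $F\le-c\tau$. □

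We will combine Prop. 1(a) with Le Cam's method in the following form. Suppose that every target of type $0$ is at distance at least $2\varrho$ from every target of type $1$ in some metric. Then, for large $n$, every estimator has error at least $\varrho$ with probability at least $1/4$ for some $\xi$.

## D Proof of the Lower Bound for Moments

*Proof of Thm. 2(b).* Merge the inputs $2,\dots,K$, so that $K=2$.

**The base.** Let $a(x)=\eta\,x_1(1-x_1)$ for a small $\eta>0$, and set

$$U_1(x)=x+\lambda_2\chi(x)\mathbf e_1,\qquad U_2(x)=x-\lambda_1\chi(x)\mathbf e_1 .$$

These are diffeomorphisms of $Q$. They are gradients of strongly convex functions $\phi_i$ with $\sum_i\lambda_i\phi_i=\frac12\|\cdot\|^2$. Let $\bar\mu$ be uniform and let $\mu_i=U_i\sharp\bar\mu$. The functions $\psi_i(y)=\max_{x\in Q}\{\langle x,y\rangle-\phi_i(x)\}$ are potentials with Lipschitz gradients. Lem. 2(b), optimized pointwise in $r$, gives $\|X_1-X_2\|^2\le C\Delta(Y)$.

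Take $I=[0,1]$, so that $\theta(z)=z$, and take $g_x=R_x$. Fix $\eta$ so small that $\omega_i\in\mathcal Q_{\sqrt M}$. Then $\nu^\xi\in\mathcal M_s(\omega)$ for large $n$.

**The circulation.** In the coordinates $x=T_2(y)$ and $v=\Psi_x(z)$, the measure $\omega_2$ is uniform. Regard $\chi$ as a function of $x_1$, and choose $\Phi\in C_c^\infty((0,1)^2)$ with $\int\chi'(x_1)\Phi(x_1,v)\,dx_1\,dv=1$. Move the second point of the column coupling for time $\delta$ along the flow

$$(\dot x_1,\dot v)=(\partial_v\Phi,-\partial_{x_1}\Phi).$$

This preserves $\omega_2$ and moves points by $O(\delta)$. Since $z=v+O(\ell)$, integration by parts gives

$$F_2=\delta\int\chi'(x_1)\,v\,\partial_v\Phi\,dx_1\,dv+O(\delta^2+\delta\ell)=-\delta+o(\delta).$$

Thus Prop. 1 applies, with constants that do not depend on $\varphi$.

**The cube.** Suppose that $\nabla^2\varphi$ were everywhere a multiple of the identity. Then each $\partial_j\varphi$ would depend only on $x_j$, so the multiple would be constant, and $\varphi$ would fall under case (a). Hence, at some point, $\nabla^2\varphi$ has orthonormal eigenvectors $f,f'$ with different eigenvalues.

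Use $(f+f')/\sqrt2$ and $(f-f')/\sqrt2$ as the first and last axes, and the remaining eigenvectors as the other axes. At this point, $\partial_1\partial_p\varphi\ne0$ and $\partial_1\partial_j\varphi=0$ for $1<j<p$. Take a small cube there, rescale it to $[0,1]^p$, and multiply $\varphi$ by a nonzero constant. For any prescribed $\eta'>0$, we can arrange that

$$|\partial_1\varphi(x,z)-c_0-c_1x_1-z|\le\eta'\quad\text{on }[0,1]^p, \tag{10}$$

for some real $c_0,c_1$. For $\varphi(x,z)=x_1z$, this already holds on the unit cube.

**The separation.** For the optimal coupling, let $B_i=(X_i,Z_i)$. Then $\mathbb E\|B_1-B_2\|^2\le C(G+k^2\ell^2)=o(\tau)$. The barycenter of $\nu^\xi$ is the law of

$$\lambda_1B_1+\lambda_2B_2+\lambda_1\lambda_2\big(\chi(X_1)-\chi(X_2)\big)\mathbf e_1 .$$

Taylor's formula gives

$$\int\varphi\,d\bar\nu^\xi=\sum_{i=1}^2\lambda_i\mathbb E\varphi(B_i)+\lambda_1\lambda_2\,\mathbb E\big[(\chi(X_1)-\chi(X_2))\,\partial_1\varphi(B_2)\big]+o(\tau).$$

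The law of $B_2$ does not depend on $\xi$. The part of $\mathbb E\varphi(B_1)$ that depends on $\xi$ is $-\iint W_x\,\partial_z\varphi\,dz\,dx$. This is $O(k\ell h)=o(\tau)$, because $W_x$ has integral zero over each cell.

Now insert (10) into the second term. Let $J$ be a primitive of $\chi'(x_1)(c_0+c_1x_1)$, viewed as a function of $x$. The part $c_0+c_1x_1$ contributes $\lambda_1\lambda_2\,\mathbb E[J(X_1)-J(X_2)]+O(G)$. This is $O(G)$, since $X_1$ and $X_2$ have the same law. The part $z$ contributes $-F$. By (8), the remainder contributes at most $C\eta'\sqrt G$ in absolute value. Thus

$$\Big|\int\varphi\,d\bar\nu^\xi-m_n+F\Big|\le C\eta'\sqrt G+o(\tau),$$

where $m_n$ does not depend on $\xi$ and $C$ does not depend on $\varphi$.

Fix $\eta'$ small. By Prop. 1 and (8), the moment is $m_n+o(\tau)$ for type $0$ and at least $m_n+c\tau$ for type $1$. Le Cam's method completes the proof. □

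## E Construction of the Isolated Component

*Proof of Lem. 4.* It suffices to construct the objects on one square in $\mathbb R^2$. A similarity then maps this square to $[0,1]^2$. Further coordinates are added by giving all three inputs the same independent uniform factor, which adds a nonnegative term to the gap. The notation introduced in this proof is local.

**Step 1: a singular configuration.** Let $e_1,e_2,e_3$ be unit vectors with sum zero, and let $t_i(x)=\langle e_i,x\rangle$. Then $\sum_it_i=0$ and $\frac12\|x\|^2=\frac13\sum_it_i^2$.

Choose a smooth $\kappa_0:\mathbb R\to[0,1]$ that vanishes exactly at $0,1,-2$ and satisfies $|\kappa_0'|,|\kappa_0''|\le1$. The function

$$\kappa_1(u)=\min_t\{\kappa_0(t)+(t+u)^2\}$$

is smooth and takes values in $[0,1]$. Choose a smooth $\kappa$, constant outside a compact set, such that for $|u|\le20$,

$$\kappa(u)\ge\kappa_0(u),\qquad \kappa(100+u)\ge u^2,\qquad \kappa(-100+u)\ge-\kappa_1(u),$$

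with equality for $|u|\le10$. Require also that $\kappa\ge3$ outside these three windows.

We claim that $\mathcal W(x)=\sum_i\kappa(t_i(x))$ is nonnegative. If some $t_i$ lies outside the windows, then $\mathcal W\ge3-2$. Otherwise, the three window centers sum to zero. If they are all zero, the claim is clear. If they are a permutation of $(0,100,-100)$, it follows from the definition of $\kappa_1$.

The function $\mathcal W$ vanishes at $0$ and at the point $x^*$ with coordinates $(t_1,t_2,t_3)=(1,1,-2)$. It also vanishes on the six arcs whose coordinates are the permutations of

$$\big(t,\ 100+\tfrac12\kappa_0'(t),\ -100-t-\tfrac12\kappa_0'(t)\big),\qquad |t|\le5.$$

Indeed, $t$ is the minimizer in the definition of $\kappa_1(-t-\frac12\kappa_0'(t))$.

For small $\eta>0$, the function $f(t)=t^2/3-\eta\kappa(t)$ is strictly convex, and $f'(0)=0$. Put $\phi_i^0=f(t_i)/\lambda_i$ and $V_i=\nabla\phi_i^0=f'(t_i)e_i/\lambda_i$. Then

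$$\sum_i\lambda_i\phi_i^0=\tfrac12\|\cdot\|^2-\eta\mathcal W,$$

and $\sum_i\lambda_iV_i(x)=x$ at every zero of $\mathcal W$.

Let $X$ have mass $2/5$ at each of $0$ and $x^*$, with the remaining mass spread over the whole of the six arcs. Let $\gamma^0$ be the law of $V(X)=(V_1(X),V_2(X),V_3(X))$. Every coupling $Y$ of its marginals satisfies

$$\tfrac12\mathbb E\|\bar Y\|^2\le\mathbb E\sum_i\lambda_i\big(\langle\bar Y,Y_i\rangle-\phi_i^0(\bar Y)\big)\le\sum_i\lambda_i\,\mathbb E(\phi_i^0)^*(Y_i),$$

with equality for $\gamma^0$. Hence $\gamma^0$ is optimal.

**Step 2: approximation.** Take a square $Q$ whose interior contains the supports of these marginals. Approximate the marginals weakly by smooth positive densities on $Q$, and normalize the corresponding potentials to agree at the origin. Along a subsequence, the potentials converge uniformly on $Q$ to functions $\psi_i$, and optimal couplings converge weakly to some $\gamma$.

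Let $\Delta^\infty\ge0$ and $\Gamma^\infty$ be the limiting gap and its zero set. Then $\gamma$ is supported in $\Gamma^\infty$. So is $\gamma^0$, because it is optimal and has the same marginals.

For $x\in\mathbb R^2$, set $\phi_i(x)=\max_{y\in Q}\{\langle x,y\rangle-\psi_i(y)\}$. Then $\sum_i\lambda_i\phi_i\le\frac12\|\cdot\|^2$. For $y\in\Gamma^\infty$, equality holds at $\bar y$, and $y_i\in\partial\phi_i(\bar y)$.

**Step 3: rigidity.** Let $\mathcal H=\{x:\max_i|t_i(x)|<5\}$. For $|t|<5$, the line $\{t_i=t\}$ contains two arc points on opposite sides of $\mathcal H$. At both of them, $\phi_i$ has the subgradient $f'(t)e_i/\lambda_i$. By convexity, it has this subgradient on the segment between them. Hence $\phi_i-\phi_i^0$ is constant on $\mathcal H$. The weighted sum of these constants is zero, because $(0,0,0)\in\Gamma^\infty$. We obtain two facts.

- **(i)** If $y\in\Gamma^\infty$ and $\bar y\in\mathcal H$, then $\mathcal W(\bar y)=0$ and $y=V(\bar y)$. So either $y=0$, or the coordinates of $\bar y$ are a permutation of $(1,1,-2)$ and $\|\bar y\|=2$.
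- **(ii)** If $y\in\Gamma^\infty$ and $y_i=f'(t)e_i/\lambda_i$ with $|t|<5$, then $t_i(\bar y)=t$. Indeed, monotonicity of $\partial\phi_i$ gives $(f'(t)-f'(t'))(t_i(\bar y)-t')\ge0$ for all $|t'|<5$.

Let $J_i$ be the segment from $0$ to $V_i(x^*)$. Suppose that $y\in\Gamma^\infty$, $y_j=0$, and $y_i\in J_i$ for some $i\ne j$. By (ii), $\bar y\in\mathcal H$ and $t_j(\bar y)=0$. By (i), $y=0$.

By compactness, there is therefore a small $r>0$ such that $\Delta^\infty$ is positive on each of the following compact subsets of $Q^3$, for all $i\ne j$:

$$\{\tfrac12\le\|\bar y\|\le1\},\qquad \{\|\bar y\|\le1,\ \|y_j\|\ge r\},\qquad \{\|\bar y\|\ge\tfrac12,\ \|y_j\|\le r,\ \operatorname{dist}(y_i,J_i)\le r\}. \tag{11}$$

Each of the three events $\{y_i=0\}$ has $\gamma$-measure at least $2/5$, so two of them intersect in positive measure. By (ii) and (i), $\gamma$ has an atom at $0$. The same argument gives an atom at $V(x^*)$.

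**Step 4: the base.** Let $N_i$ and $D_i$ be the open $r$-neighborhoods of $0$ and $J_i$. Choose a member of the approximating sequence so far out that its gap is positive on the sets (11), and its optimal coupling charges both open sets

$$\{\|\bar y\|<\tfrac12\}\qquad\text{and}\qquad\{\|\bar y\|>1,\ y_i\in D_i\text{ for all }i\}.$$

Take a Lipschitz $a$ with values in $[0,1]$ that equals one for $\|x\|\le\frac12$ and zero for $\|x\|\ge1$. Let

$$B=\{x\in\Sigma:\|x\|>1,\ U_i(x)\in D_i\text{ for all }i\}.$$

Positivity on the first two sets in (11) gives (b) and $U_i(A)\subset N_i$, and (a) follows. Positivity on the third set gives (c). □

## F Proof of the Lower Bound for Maps and Barycenters

*Proof of Thm. 1(b).* Merge the inputs $3,\dots,K$, and use the base of Lem. 4. On $\Sigma$ we have $\chi=\mathbb 1_A$. The sets $A,B,P_1,P_2,P_3$ are pairwise disjoint.

**The references.** Define the layers $L_1=[\frac23,1]$ and $L_2=L_3=[0,\frac13]$. For all large integers $j$, choose disjoint intervals $I_j\subset[\frac25,\frac35]$ of length $\lfloor j^{-2}\rfloor_2$. For a constant $\eta\in(0,1)$ to be fixed below, define $g_x$ as follows.

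- For $x\in A$, let $g_x$ equal, on each $I_j$, the function $R_x$ built from $I=I_j$ and $\ell=2^{-j}$. Let $g_x=1$ elsewhere.
- For $x\in P_i$, let $g_x=3-2\eta$ on $L_i$ and $g_x=\eta$ elsewhere.
- For all other $x$, let $g_x=1$.

The resulting references do not depend on $n$ or $s$, and they lie in $\mathcal Q_{M_0/2}$ for some $M_0$. Given $n$, use $I=I_j$, where $2^{-j}=\ell$. Since $j\le Ck$, the requirements of Section 5.2 hold. Also $\nu^\xi\in\mathcal M_s(\omega)$ for $M\ge M_0$ and large $n$.

**The circulation.** Let $f=\mathbb 1_B/\bar\mu(B)-\mathbb 1_A/\bar\mu(A)$, and reweight the column coupling by $1+\delta f(X)$. Write the density of $\nu_i^\xi$ as $\mu_i(y)\,g_{i,x}(z)$, where $x=T_i(y)$. We restore the $i$th marginal in two moves:

$$(1+\delta f(x))\,g_{i,x}(z)\ \longrightarrow\ g_{i,x}(z)+3\delta f(x)\mathbb 1_{L_i}(z)\ \longrightarrow\ g_{i,x}(z).$$

The first move is the increasing rearrangement on each vertical line. It concerns only $x\in A\cup B$, where $g_{i,x}\ge\frac12$. Its length is therefore $O(\delta)$.

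The second move is horizontal and takes place in $D_i\times\{z\}$ for $z\in L_i$. The two masses there agree, by Lem. 4(a). By Lem. 4(c), $y\in D_i$ excludes $x\in P_j$ for $j\ne i$, so $1\le g_{i,x}(z)\le3$ there. By (4), this move also has length $O(\delta)$. Neither bound depends on $\eta$.

Consider the resulting coupling, and let $j\ge2$. We can have $X_j\ne X$ only if $Z_j\in L_j$, and then $\theta(Z_j)=0$. We can have $X_1\ne X$ only if $Z_1\in L_1$, and then $\theta(Z_j)=1$, because $|Z_j-Z_1|\le C(k\ell+\delta)$. Hence

$$F_j=\mathbb E\chi(X)-\mathbb E\chi(X_1)=(\bar\mu(A)-\delta)-\bar\mu(A)=-\delta .$$

So Prop. 1 applies, with constants that do not depend on $\eta$.

**The mass of the component.** Take the optimal coupling of $\nu^\xi$, and let

$$m(\xi)=\mathbb E\chi(\bar Y)=\int\chi(y)\,d\bar\nu^\xi(y,z).$$

For type $0$, (8) gives $m(\xi)=\bar\mu(A)+o(\tau)$.

For type $1$, choose $j\ge2$ with $F_j\le-c\tau$. We have the identity

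$$m(\xi)-\bar\mu(A)=F_j+\mathbb E\big[(\chi(\bar Y)-\chi(X_j))\theta(Z_j)\big]+\mathbb E\big[(\chi(\bar Y)-\chi(X_1))(1-\theta(Z_j))\big].$$

Here $\theta(Z_j)\le\mathbb 1\{Z_j\notin L_j\}$. Also $1-\theta(Z_j)\le\mathbb 1\{Z_1\notin L_1\}$, unless $|Z_1-Z_j|\ge\frac1{15}$. By (5), that exception has probability at most $CG$. Hence

$$m(\xi)-\bar\mu(A)\le-c\tau+CG+\sum_{i\in\{1,j\}}\mathbb E\big[(\chi(\bar Y)-\chi(X_i))_+\,\mathbb 1\{Z_i\notin L_i\}\big].$$

The $i$th integrand vanishes unless $a(\bar Y)>0$ and $X_i\notin A$. If in addition $Y_i\notin N_i$, then $\Delta(Y)\ge c$ by Lem. 4(b), so this case contributes at most $CG$.

In the remaining case, $X_i\in P_i$. Restricted to the event $\{X_i\in P_i,\ Z_i\notin L_i\}$, the law of $Y_i$ has density at most $C\eta$. Since $\chi$ is Lipschitz, Lem. 2(a,b) bounds the contribution by $C(G/r+\eta r)$ for every $r>0$, and hence by $C\sqrt{\eta G}$. As $G\le C\tau^2$, we conclude that

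$$m(\xi)\le\bar\mu(A)-c\tau+C\sqrt\eta\,\tau+C\tau^2 .$$

Fix $\eta$ so that $C\sqrt\eta\le c/2$.

**The separation.** Let $\xi$ have type $0$ and $\xi'$ have type $1$. For large $n$, we have shown that $m(\xi)-m(\xi')\ge c\tau$. By Lem. 4(b), both barycenters give mass at most $C\tau^2$ to $\{0<\chi<1\}$. Every coupling of the two barycenters must therefore move mass at least $c\tau$ from $\{\chi=1\}$ to $\{\chi=0\}$. These sets are a fixed positive distance apart, so

$$W_q^q(\bar\nu^\xi,\bar\nu^{\xi'})\ge c\tau .$$

The optimal maps from the common input $\omega_2$ to $\bar\nu^\xi$ and $\bar\nu^{\xi'}$ induce a coupling of these barycenters. The $q$th power of their distance in $L^q(\omega_2)$ is thus also at least $c\tau$. Le Cam's method, together with $\tau\ge c\,\epsilon_n/\ln^Cn$, gives both lower bounds. □
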